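# Almost-Linear Time Online Collective Inference for Logical Rules under Monotone Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Online collective inference asks for the MAP state of a graphical model that changes over time. Earlier analyses bound how far this state moves when the energy is smooth and strongly convex. We bound the time needed to follow it, using neither assumption. We consider hinge-loss Markov random fields whose ground rules are logical clauses of any length, with linear or squared hinges and polynomially bounded weights. A state is near-optimal if its energy is at most $1+\varepsilon$ times the optimum, plus an inverse-polynomial term. Let $M$ be the size of the ground model and its updates. If every update relaxes the model, as deletions do, a deterministic algorithm maintains a near-optimal state in total time $M^{1+o(1)}\mathrm{poly}(1/\varepsilon)$. If every update tightens the model, as new rules and observations do, and the evidence consists of multiples of $1/K$, a second algorithm maintains predictions within $\varepsilon$ of a near-optimal state in every coordinate. Its total time is $M^{1+o(1)}\mathrm{poly}(K/\varepsilon)$. When both kinds of update are allowed, estimating the optimal energy in total time $M^{2-\delta}$ would refute the Orthogonal Vectors hypothesis.

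## 1. Introduction

Relational models rarely stay fixed. A recommender receives new ratings, a knowledge graph receives new facts, and an analyst withdraws rules that have stopped being useful. Because predictions are made jointly, one small change can alter all of them. *Online collective inference* is the problem of keeping the maximum a posteriori (MAP) state current through such changes (Pujara et al., 2015; Dickens et al., 2021). Ideally, an update would take time comparable to its own size, however large the model has become.

Dickens et al. (2021) study this problem for probabilistic soft logic (PSL; Bach et al., 2017). They bound the distance between consecutive MAP states of smooth, strongly convex energies, and use the bound to justify warm starts. This does not give a fast update, and even a single solve presents an obstacle. Exact MAP inference for clauses with linear hinges is as hard as general linear programming (Průša & Werner, 2019). First-order methods avoid the obstacle by paying for a condition number, or by allowing an error proportional to the total weight of the rules. Such an error can far exceed the optimal energy, since a good model satisfies most of its ground rules.

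We show that, for logical rules and updates in one direction, the ideal is attained up to a subpolynomial factor, with an error *relative* to the optimal energy. There is no assumption on degrees, treewidth, signs or conditioning.

The reason is that clauses reduce to constraints $x_h\le x_a+x_b$ on nonnegative numbers. Such a constraint is nearly a graph constraint between $h$ and the larger summand, with the smaller summand acting as an edge length. Along a chain of tight constraints, each passage to the smaller summand at least halves the value. Errors in the smaller summands therefore compound only logarithmically often, and dynamic data structures built for graphs suffice.

The paper makes three contributions, all for logical rules with polynomially bounded weights: 1) for relaxing updates and arbitrary real evidence, we maintain a near-optimal state in subpolynomial amortized time (Theorem 2); 2) for tightening updates and evidence on a grid, we maintain coordinatewise approximations to such a state in subpolynomial amortized time, with polynomial dependence on the grid resolution (Theorem 3); 3) we show that the restriction to one direction is necessary under a standard hypothesis (Theorem 4). To our knowledge, no subquadratic bound with relative error was known for general clauses, even without updates.

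## 2. Online Collective Inference

### 2.1. Logical Hinge-Loss Models

A *state* $y$ assigns each unobserved variable a value in $[0,1]$. A *literal* $\lambda$ is a variable or its negation, and $y_{\neg\lambda}=1-y_\lambda$. We write $t_+=\max(t,0)$.

**Definition 1** (Ground Rule, Energy). *A ground rule $C$ has a nonempty list of literals $\lambda_1,\dots,\lambda_k$, an offset $\beta_C\in[0,1]$, a weight $w_C$ and an exponent $p_C\in\{1,2\}$. Its violation and the energy of the model are*
$$\mathrm{viol}_C(y)=\Big(1-\beta_C-\sum_{j=1}^k y_{\lambda_j}\Big)_+,\qquad H(y)=\sum_C w_C\,\mathrm{viol}_C(y)^{p_C}.$$
*A MAP state $y^*$ attains $\mathrm{OPT}=\min_y H(y)$.*

These are the potentials of logical PSL rules. The offset is the sum of the observed literals, truncated at 1. For example, the rule
$$\mathrm{Similar}(i,j)\wedge\mathrm{Buys}(u,i)\to\mathrm{Buys}(u,j)$$
with observed similarities has two literals and offset $1-\mathrm{Similar}(i,j)$. Transitivity of an unobserved relation has three literals. An $L_2$ regularizer is a set of squared one-literal rules. General arithmetic rules are not covered.

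### 2.2. Updates and Regret

**Definition 2** (Monotone Updates). *A tightening update adds a variable or a ground rule, raises a weight, or lowers an offset. A relaxing update deletes a ground rule, lowers a weight, or raises an offset.*

Let $M$ be a known bound on the total number of variables, literal occurrences and updates. Adding or deleting a template is a batch of updates. The time to enumerate its ground rules is not included in our bounds.

**Assumption 1.** *All weights lie in $[1,U]$, where $U\le M^{O(1)}$. A deleted rule has weight $0$.*

Observing that a variable has value $v$ is also a tightening. Add the two linear rules with violations $(y_i-v)_+$ and $(v-y_i)_+$ and weight $2MU$, and enlarge $U$ accordingly. The original energy is $2MU$-Lipschitz in each coordinate, so resetting $y_i$ to $v$ never increases the new energy.

**Definition 3** (Tracking). *A state $y$ is $\varepsilon$-optimal if its regret satisfies $H(y)-\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}+1/U$. An algorithm $\varepsilon$-tracks a stream if, after every update, it holds explicit predictions $\hat y$ and a number $\hat H$ such that*
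$$\|\hat y-y\|_\infty\le\varepsilon\ \text{ for some $\varepsilon$-optimal } y,\qquad |\hat H-\mathrm{OPT}|\le\varepsilon\,\mathrm{OPT}+1/U.$$

The vector $\hat y$ need not itself be $\varepsilon$-optimal, so our theorems also say how to obtain $y$. The additive term can be made any inverse polynomial by enlarging $U$.

We take $\varepsilon$ below a small constant. We prove the guarantees with errors $O(\varepsilon)$ and $O(\varepsilon/U)$, and then rescale $\varepsilon$. By padding, $M$ is large and $M\ge K/\varepsilon$, with $K=1$ when there is no grid. Set
$$\nu=\frac{\varepsilon}{MU^2},\qquad E=\mathrm{OPT}+\frac{4\varepsilon}{U},$$
so that $\nu\sum_Cw_C\le\varepsilon/U$. As in the data structures we cite, arithmetic uses polylogarithmically many bits. We verify that the numbers passed to them are polynomially bounded.

## 3. Model Instantiation

We instantiate the model as a system of *triples* $(h;a,b)$ of nodes, each standing for $x_h\le x_a+x_b$.

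There is a node for each literal, a node $\top$, and a triple $(\top;\lambda,\neg\lambda)$ for each variable. A rule $C$ with literals $\lambda_1,\dots,\lambda_k$ has a slack node $s_C=P_0$, an offset node $o_C=P'_{k+1}$, and nodes for partial sums. Its triples are
$$(P_j;P_{j-1},\lambda_j)\ \ (1\le j<k),\qquad (P'_j;P'_{j+1},\lambda_j)\ \ (1<j\le k),\qquad (\neg\lambda_j;P_{j-1},P'_{j+1})\ \ (1\le j\le k).$$
There are $O(M)$ nodes and triples. An offset node is never the head $h$ of a triple, and lies in at most two triples.

**Definition 4** (Feasible Vector). *A vector $x\ge0$ on the nodes is feasible if it satisfies every triple, $x_\top\ge1$, and $x_{o_C}\le\beta_C+2\nu$ for every $C$. Define*
$$\mathrm{cost}(x)=\sum_Cw_Cx_{s_C}^{p_C},\qquad \mathrm{dec}(x)_\lambda=\tfrac12-(\tfrac12-x_\lambda)_++(\tfrac12-x_{\neg\lambda})_+ .$$

For any $x\ge0$, $\mathrm{dec}(x)$ is a state. Multiplying the entries of $x$ by factors $1\pm\delta$ changes each coordinate of $\mathrm{dec}(x)$ by $O(\delta)$.

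**Lemma 1.** *(i) For every state $y$ there is a vector $x^y$ with entries in $[\nu,1+\nu]$ that satisfies every triple with slack at least $\nu$, and has*
$$x^y_\top=1,\qquad x^y_{o_C}=\beta_C+\nu,\qquad x^y_{s_C}=\mathrm{viol}_C(y)+\nu.$$
*(ii) If $x$ is feasible, then $H(\mathrm{dec}(x))\le\mathrm{cost}(x)+4\varepsilon/U$.*

*Proof.* (i) Assign $y_\lambda$ to $\lambda$, $\mathrm{viol}_C(y)$ to $s_C$, $\beta_C$ to $o_C$, and $1$ to $\top$. Assign to each $P_j$ and $P'_j$ its partial sum, truncated at 1. All triples hold, since
$$1-y_{\lambda_j}\le\mathrm{viol}_C(y)+\beta_C+\sum_{i\ne j}y_{\lambda_i}.$$
Now add $\nu$ to every node except $\top$.

(ii) Let $y=\mathrm{dec}(x)$. Since $x_\lambda+x_{\neg\lambda}\ge1$, at most one of these two entries is below $1/2$. Hence $y_\lambda\le x_\lambda$, with equality whenever $y_\lambda<1/2$.

If two entries in the list of $C$ have value at least $1/2$, then $\mathrm{viol}_C(y)=0$. Otherwise choose $j$ with $y_{\lambda_i}<1/2$ for all $i\neq j$. Chaining the triples of $C$ gives
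$$1-y_{\lambda_j}\le x_{\neg\lambda_j}\le x_{s_C}+\beta_C+2\nu+\sum_{i\ne j}y_{\lambda_i}.$$
Thus $\mathrm{viol}_C(y)\le\min(1,x_{s_C}+2\nu)$, and so $\mathrm{viol}_C(y)^{p_C}\le x_{s_C}^{p_C}+4\nu$. ∎

We write $x^*=x^{y^*}$ for a current MAP state $y^*$. For any exponents $p'_C\in[p_C,2]$,
$$\sum_Cw_C(x^*_{s_C})^{p'_C}\le E. \tag{1}$$

## 4. Stability of Descent

Both algorithms decrease a potential on a directed multigraph with at most $m=O(M)$ edges. They move within a space $\mathcal S$ of edge vectors. This is either the space of *circulations*, or the space of *tensions*, whose entries are differences $x_{\mathrm{head}(e)}-x_{\mathrm{tail}(e)}$ of vertex values. Write $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$.

We use the dynamic min-ratio cycle and min-ratio cut structures in the following form.

**Theorem 1** (Chen et al., 2024, Section 3; van den Brand et al., 2024, Section 5). *There is $\kappa=m^{-o(1)}$ such that, given $\rho\in(0,1)$ and $\Gamma>0$, a deterministic data structure holds a vector $z\in\mathcal S$, gradients $\bar g_e$ and lengths $\bar\ell_e>0$. The numbers $|\bar g_e|$, $\bar\ell_e^{\pm1}$ and $\Gamma^{\pm1}$ must be polynomially bounded. The structure can read $z_e$, reset $(\bar g_e,\bar\ell_e)$, insert an edge with $z_e=0$ (for circulations), and perform a step. A step does one of the following.*

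1. *It certifies that $\langle\bar g,\Delta\rangle\ge-\rho\|\Delta\|_{\bar\ell}$ for all $\Delta\in\mathcal S$.*
2. *It adds to $z$ some $\Delta\in\mathcal S$ with $\|\Delta\|_{\bar\ell}\le\Gamma$ and $\langle\bar g,\Delta\rangle\le-\kappa\rho\Gamma$. It then lists some edges. Every unlisted edge has moved by at most $\Gamma/\bar\ell_e$ since it was last listed or reset.*

*Initialization takes time $m^{1+o(1)}$. Each operation takes amortized time $m^{o(1)}/\rho$, including the listing.*

The published interface of the cycle solver (Definition 3.7 and Theorem 3.8 of Chen et al., 2024) reads and resets single edges only when they have just been listed. We do so for other edges too, which its construction supports. The underlying min-ratio structure accepts a change to any edge, and the flow is stored in dynamic trees containing $m^{o(1)}$ copies of each edge.

Our potentials $\Phi$ are defined on a translate of $\mathcal S$ and have the following form. The edges are partitioned into *blocks* of constant size. Each edge carries a constant number of signed *terms*, which depend only on the entries of its block. Let $g_e$ be the sum of these terms and $\ell_e$ the sum of their absolute values. The derivative of $\Phi$ along $\Delta\in\mathcal S$ is $\langle g,\Delta\rangle$. The domain of $\Phi$ is given by positivity conditions within blocks.

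**Definition 5** (Stability, Stationarity). *$\Phi$ is $(\mu,Q)$-stable if the following holds for every $\zeta\le1/(8Q)$. Whenever a move in $\mathcal S$ changes each edge $e$ of a block by at most $\zeta\mu/\ell_e$, the positivity conditions of that block are preserved, and each of its terms changes by a factor $1\pm Q\zeta$.*

*A point is $\rho$-stationary if $\langle g,\Delta\rangle+\rho\|\Delta\|_\ell\ge0$ for all $\Delta\in\mathcal S$.*

**Lemma 2** (Descent). *Let $\Phi$ be $(\mu,Q)$-stable, and suppose that $\ell_e^{\pm1}$, $\mu^{\pm1}$, $Q$ and $1/\rho$ stay polynomially bounded. One can take steps, each lowering $\Phi$ by at least $\kappa^2\rho^2\mu/(64Q)$, until the point is $\rho$-stationary. A step, or a change to one block, takes amortized time $m^{o(1)}\mathrm{poly}(1/\rho)$. All terms are stored explicitly to within a factor $1\pm\rho$.*

*Proof.* Put $\zeta=\kappa\rho/(16Q)$. Apply Theorem 1 with parameters $\rho/2$ and $\Gamma=\zeta\mu$. Whenever an edge is listed or a block is changed, read the whole block and reset its edges to their current values of $g$ and $\ell$.

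Throughout a step, each edge is within $2\Gamma/\bar\ell_e$ of its value at the last reset. By stability, $|g_e-\bar g_e|$ and $|\ell_e-\bar\ell_e|$ are at most $\kappa\rho\bar\ell_e/8$. Integrating along the step shows that $\Phi$ falls by at least $\kappa\rho\Gamma/2-\kappa\rho\Gamma/8\ge\kappa\rho\Gamma/4$.

If the structure instead returns a certificate, then $\langle g,\Delta\rangle\ge-\frac58\rho\|\Delta\|_{\bar\ell}\ge-\rho\|\Delta\|_\ell$ for all $\Delta\in\mathcal S$. ∎

It remains to find potentials whose stationary points have small regret, and which updates barely increase. Parameters introduced in Sections 5 and 6 are local to those sections.

## 5. Regret under Relaxing Updates

### 5.1. The Potential

Relaxing updates preserve feasibility, so we work with $x$ itself. Fix $x_\top=1$ and $x_{o_C}=\beta_C+\nu$, and call the other nodes *free*. The *residual* of a triple is $r=x_a+x_b-x_h$. Put
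$$\xi=\nu^2/M^5,\qquad \varphi(t)=t+\nu/t-\ln t,\qquad \psi(t)=\xi/t-\ln t.$$
For $\mu>0$, on the domain where all entries and residuals are positive, let
$$\Phi(x)=\mathrm{cost}(x)+\mu\sum_C\varphi(x_{s_C})+\mu\sum_{(h;a,b)}\Big(\psi(r)+\sum_{v\in\{h,a,b\}\text{ free}}\varphi(x_v)\Big).$$

The graph has the free nodes and a vertex $0$, into which all fixed nodes are merged. Loops are discarded. The space $\mathcal S$ consists of tensions, that is, of changes to the free values.

For a triple, put $\pi_a=x_a/(x_a+x_b)$, $\pi_b=1-\pi_a$ and $N=\mu(1/r+\xi/r^2)$. Its block has the following edges, where $\mu\varphi'$ counts as three terms.

| Edge | Terms |
|---|---|
| $a\to h$ | $N\pi_a$ |
| $b\to h$ | $N\pi_b$ |
| $0\to a$ | $-N\pi_b$ and $\mu\varphi'(x_a)$ |
| $0\to b$ | $-N\pi_a$ and $\mu\varphi'(x_b)$ |
| $0\to h$ | $\mu\varphi'(x_h)$ |

Each rule also has a block with one edge $0\to s_C$. Its terms are $p_Cw_Cx_{s_C}^{p_C-1}$ and $\mu\varphi'(x_{s_C})$. Together these terms give the derivative of $\Phi$.

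The potential is $(\mu,O(1))$-stable. Under a move as in Definition 5, the terms $-\mu/x_v$ ensure that each free value changes by a factor $1\pm\zeta$. If, say, $\pi_a\ge1/2$, then $a\to h$ and $0\to b$ have length at least $\mu/(2r)$, so $r$ changes by at most $4\zeta r$. Every term is a sum of at most two same-sign products of bounded powers of $x_a,x_b,x_h,x_a+x_b$ and $r$.

**Lemma 3.** *We have $\Phi\ge-O(\mu M)$. If $\Phi\le\mu M^3$, then every $x_v$ lies in $[\nu/M^4,M^4]$ and every residual is at least $\xi/M^4$.*

*Proof.* Use $\ln t\le t/2$ and $\ln r\le(x_a+x_b)/4+1$. A triple then contributes at least
$$\xi/r+\sum_{v\text{ free}}(x_v/4+\nu/x_v)-2$$
to $\Phi/\mu$. The other contributions are nonnegative, and every free node lies in a triple. ∎

### 5.2. Regret Bound

The edge lengths can greatly overstate the change in a residual, because they do not allow changes in $x_a$ and $x_b$ to cancel. The next lemma shows that this is harmless. It tests stationarity on a direction that raises small entries slightly more than large ones.

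Put $\Lambda=\ln(2M^8/\nu)$ and $\rho=\varepsilon/(16\Lambda)$.

**Lemma 4.** *If $x$ is $\rho$-stationary and $\Phi(x)\le\mu M^3$, then*
$$(1-2\varepsilon)\,\mathrm{cost}(x)\le(1+\varepsilon)^2E+O(\mu M).$$

*Proof.* Let $\alpha=8\rho$, $\omega(t)=\ln(2M^4/t)$ and $\Delta=x^*-x$. Define
$$D_v=\Delta_v+\alpha\,\omega(x_v)\,|\Delta_v|.$$
By Lemma 3, $0\le\alpha\omega\le\varepsilon/2\le1/4$ at every argument used below. So $D_v$ has the sign of $\Delta_v$, and $|D_v|\le\frac54|\Delta_v|$. It vanishes at fixed nodes. We bound the contribution of each term to $\langle g,D\rangle+\rho\|D\|_\ell$, which is nonnegative by stationarity.

*Terms containing $N$.* Consider a triple with residual $r$ at $x$ and $r^*\ge\nu$ at $x^*$. Put $S=x_a+x_b$ and $A=\pi_b|\Delta_a|+\pi_a|\Delta_b|$. We have
$$\omega(x_a)\ge\omega(S)+\pi_b,\qquad\omega(x_b)\ge\omega(S)+\pi_a,\qquad\omega(x_h)\le\omega(S)+r/x_h.$$
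Also $\Delta_a+\Delta_b-\Delta_h=r^*-r$, so $|\Delta_h|\le|\Delta_a|+|\Delta_b|+r+r^*$. Therefore
$$d:=D_a+D_b-D_h\ \ge\ \Big(\alpha A+\tfrac34r^*\Big)-r\Big(\tfrac54+\alpha\frac{|\Delta_h|}{x_h}\Big). \tag{2}$$

These terms contribute $-Nd$ to $\langle g,D\rangle$. To $\|D\|_\ell$ they contribute
$$N\pi_a\big(|D_h-D_a|+|D_b|\big)+N\pi_b\big(|D_h-D_b|+|D_a|\big)\le N(|d|+3A).$$
If $d\ge P-P'$ with $P,P'\ge0$, then $-d+\rho|d|\le-P/2+3P'/2$. Apply this to (2). Since $\alpha/2\ge3\rho$, the multiples of $A$ have a nonpositive sum, and the total contribution is at most
$$N\Big(-\frac{r^*}4+r\Big(2+2\alpha\frac{|\Delta_h|}{x_h}\Big)\Big).$$
If $r<\xi$, this is nonpositive, because $|\Delta_h|/x_h\le1+2M^4/\nu$ and $r^*\ge\nu$. If $r\ge\xi$, then $N\le2\mu/r$. In either case the contribution is at most
$$\mu\big(4+4\alpha|\Delta_h|/x_h\big). \tag{3}$$

*Terms of $\mu\varphi'(x_v)$.* These contribute
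$$\mu(D_v+\rho|D_v|)+\mu\Big(\frac{\nu}{x_v^2}+\frac1{x_v}\Big)(-D_v+\rho|D_v|).$$
If $\Delta_v\ge0$, then $\Delta_v\le2$ and $D_v\ge\Delta_v$, so this is at most $\mu(4-\Delta_v/(2x_v))$. If $\Delta_v<0$, then $|D_v|\le|\Delta_v|\le x_v$ and $x_v>\nu$, so it is at most $4\mu$. In both cases it is at most
$$\mu\big(5-|\Delta_v|/(2x_v)\big).$$
Since $4\alpha\le1/2$, the bound for $v=h$ cancels the second summand of (3). Each triple therefore contributes $O(\mu)$, and so does each $\mu\varphi'(x_{s_C})$ in a rule block.

*Cost terms.* At $s=s_C$ we have $D_s+\rho|D_s|\le\Delta_s+\varepsilon|\Delta_s|\le(1+\varepsilon)x^*_s-x_s+\varepsilon x_s$. By convexity of $t^{p_C}$, the cost term contributes at most
$$w_C\big((1+\varepsilon)^2(x_s^*)^{p_C}-(1-2\varepsilon)x_s^{p_C}\big).$$
Summing all contributions and using (1) proves the lemma. ∎

**Theorem 2.** *Under Assumption 1, a deterministic algorithm $\varepsilon$-tracks any stream of relaxing updates, with arbitrary real offsets, in total time $M^{1+o(1)}\mathrm{poly}(1/\varepsilon)$. It also maintains the $\varepsilon$-optimal state itself, any coordinate of which can be read in amortized time $M^{o(1)}\mathrm{poly}(1/\varepsilon)$. In particular, an $\varepsilon$-optimal state of a fixed model can be computed within the same total time.*

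*Proof.* Start at $x^y$ for $y\equiv1/2$. Keep a scale $F$, initially $MU$, and let $\mu=\varepsilon F/M$. Let $\bar x$ hold the values recorded at the latest resets, so that $\bar x_v=(1\pm\rho)x_v$. Maintain $\hat y=\mathrm{dec}(\bar x)$ and $\hat H=\mathrm{cost}(\bar x)$.

Initially and after each update, use Lemma 2 to reach a $\rho$-stationary point. While $F>1/U$ and $\hat H\le F/2$, halve $F$, rebuild the data structure, and descend again.

Initially $\Phi/\mu=O(M\log M/\varepsilon)$. An update changes $O(1)$ blocks and does not increase $\Phi$: it either lowers a weight or raises residuals, and $\psi$ is decreasing. A halving increases $\Phi/\mu$ by $\mathrm{cost}(x)/\mu\le M/\varepsilon$, and there are $O(\log M)$ halvings. Hence
$$\Phi/\mu=O(M\log M/\varepsilon)\le M^3$$
throughout. Lemma 3 now gives the polynomial bounds required by Lemma 2. It also shows that the total decrease of $\Phi/\mu$ is $O(M\log M/\varepsilon)$. This bounds the number of steps and gives the running time.

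After each update is processed, $F\le1/U+3\,\mathrm{cost}(x)$. Lemma 4 gives
$$\mathrm{cost}(x)\le(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon/U).$$
The vector $x$ is feasible. By Lemma 1, $\mathrm{OPT}\le H(\mathrm{dec}(x))\le\mathrm{cost}(x)+4\varepsilon/U$. This proves the claims for $y=\mathrm{dec}(x)$, $\hat y$ and $\hat H$. A coordinate of $y$ is obtained by reading two edges. ∎

## 6. Regret under Tightening Updates

A new rule can make the current $x$ infeasible, so we work with a dual flow. The flow determines a vector that satisfies the triples only approximately. We first show how to repair such a vector.

**Assumption 2.** *Every offset is a multiple of $1/K$.*

Arbitrary offsets can be rounded to this grid. The guarantees then refer to the rounded model.

### 6.1. Approximate Feasibility

**Definition 6** (Tolerant Vector). *A vector $x$ with entries in $[\nu/3,3]$ is $\eta$-tolerant if $x_\top\ge1-\eta$, if $x_{o_C}\le(1+\eta)(\beta_C+\nu)$ for every $C$, and if every triple satisfies*
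$$x_h\le x_a+x_b+\eta\min(x_a,x_b).$$

Put $\Lambda=\ln(3/\nu)$.

**Lemma 5.** *Under Assumption 2, let $x$ be $\eta$-tolerant with $\eta\le\varepsilon/(8K\Lambda)$. Then there is a feasible $X$ with $(1-\varepsilon)x\le X\le(1+\varepsilon)x$.*

*Proof.* Put $\gamma=1/(1+\eta)$ and $x'_v=e^{-2\eta\Lambda}x_v^\gamma$. Since $|\ln x_v|\le\Lambda$,
$$(1-3\eta\Lambda)x_v\le x'_v\le x_v/(1+\eta).$$
Consider a triple with $\tau=x_b/x_a\le1$. By concavity,
$$(1+(1+\eta)\tau)^\gamma\le1+\tau\le1+\tau^\gamma.$$
So $x'$ satisfies every triple exactly. Also $x'_{o_C}\le\beta_C+\nu$ and $x'_\top\ge1-4\eta\Lambda\ge1-\varepsilon/(2K)$.

Next apply the function
$$\phi(t)=\min_{k\in\mathbb Z_{\ge0}}\Big(\frac kK+(1+\varepsilon)\Big(t-\frac kK\Big)_+\Big).$$
It is nondecreasing. It is subadditive, as one sees by adding the minimizing values of $k$. It satisfies $t\le\phi(t)\le(1+\varepsilon)t$ and $\phi(\beta_C+\nu)\le\beta_C+2\nu$.

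If $t\ge1-\varepsilon/(2K)$, then $\phi(t)\ge1$. Indeed, this is clear for the candidates $k\ge K$, and each $k<K$ gives $t+\varepsilon(t-k/K)\ge t+\varepsilon/(2K)$. Thus $X_v=\phi(x'_v)$ has the required properties. ∎

### 6.2. The Potential

Let $\theta$ be a sufficiently small constant multiple of $\varepsilon/(K\Lambda)$. Choose an integer $q\ge4$, with $q=O(\theta^{-1}\log M)$, such that
$$(1+1/q)(4q/\nu)^{1/q}\le1+\theta. \tag{4}$$
Put $\rho=\theta/(4q+2)$ and $\xi=\varepsilon/(10MU)$. The parameter $\mu$ will always be at least $10\xi$.

The graph has all the nodes and an extra vertex $0$. Each edge has a coefficient $c_e$.

- A *cap* at $v$ is an edge $0\to v$. Its coefficient is $2$, except that it is $(1+\theta)(\beta_C+\nu)$ at $o_C$.
- A *floor* at $v$ is an edge $v\to0$. Its coefficient is $-\nu/2$, except that it is $-(1-\theta)$ at $\top$.
- All other edges have coefficient $\theta\nu$.

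Each node receives a cap and a floor. Each rule receives a *cost edge* $0\to s_C$ and a new floor at $s_C$. For each triple and each of the two orderings $(a,b)$ of its summands, add a *main edge* $a\to h$, a *side edge* $b\to0$, new caps at $a$ and $b$, and a new floor at $h$.

Each of these additions is an edge-disjoint union of directed cycles. So giving all new edges flow $\xi$ preserves a circulation $f$.

For a main edge with flow $f_1$ whose side edge has flow $f_2$, put $T=f_1^{q+1}/f_2^q$. For a rule, put $j=q$ if $p_C=1$ and $j=1$ if $p_C=2$, and let $J_C(s)=w_Cs^{1+1/j}$. If its cost edge has flow $f_C$, put
$$\sigma_C=\Big(\frac{f_C}{(1+1/j)w_C}\Big)^j,\qquad J_C^*=\max_{s\ge0}\big(f_Cs-J_C(s)\big)=\frac{f_C\sigma_C}{j+1}.$$
The derivative of $J_C^*$ in $f_C$ is $\sigma_C$, and $f_C\sigma_C=J_C^*+J_C(\sigma_C)$. For positive circulations define
$$R(f)=\sum_ec_ef_e+\sum T+\sum_CJ_C^*,\qquad\Phi(f)=R(f)+\mu\sum_e\Big(\frac{\xi}{f_e}-\ln\frac{f_e}{\xi}\Big).$$
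Let $|R|$ denote $R$ with each $c_e$ replaced by $|c_e|$.

A main edge and its side edge form a block, and every other edge is a block by itself. The terms are the partial derivatives of the individual summands, with the two barrier summands taken separately. Each term is a monomial with exponents $O(q)$, and $\ell_e\ge\mu/f_e$. Hence $\Phi$ is $(\mu,O(q))$-stable.

**Lemma 6.** *Every positive circulation satisfies $R\ge\frac\theta2|R|-E/(1-\theta)$.*

*Proof.* Set $x_0^*=0$ and subtract $\sum_ef_e(x^*_{\mathrm{head}(e)}-x^*_{\mathrm{tail}(e)})=0$ from $R$. By Lemma 1(i), each cap or floor then contributes at least $\frac\theta2|c_e|f_e$. The linear summands of the other edges are positive.

Apart from these, a main edge and its side edge contribute
$$T-(x_h^*-x_a^*)f_1+x_b^*f_2\ \ge\ T-x_b^*(f_1-f_2)\ \ge\ T/2.$$
Here we used $x_b^*\le2$, $q\ge4$ and $f_1-f_2\le T/q$. The last inequality is $t-1\le t^{q+1}/q$ at $t=f_1/f_2$.

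A cost edge contributes
$$J_C^*-x^*_{s_C}f_C\ \ge\ \theta J_C^*-(1-\theta)J_C\Big(\frac{x^*_{s_C}}{1-\theta}\Big)\ \ge\ \theta J_C^*-\frac{J_C(x^*_{s_C})}{1-\theta}.$$
Sum these bounds and use (1). ∎

### 6.3. Regret Bound

**Lemma 7.** *If $f$ is $\rho$-stationary, there is an $O(\theta)$-tolerant vector $x$ with*
$$\mathrm{cost}(x)\le(1+O(\theta))E+O(\mu M).$$
*Moreover, $x_v=(1\pm\rho)\ell_e$ for every floor $e$ at $v$.*

*Proof.* Tensions are the orthogonal complement of circulations. By linear programming duality, stationarity therefore gives vertex values $x$, with $x_0=0$, such that
$$|g_e-(x_{\mathrm{head}(e)}-x_{\mathrm{tail}(e)})|\le\rho\ell_e.$$
Let $g_e^+$ and $g_e^-$ be the total magnitudes of the positive and negative terms of $e$. Then
$$x_{\mathrm{head}(e)}-x_{\mathrm{tail}(e)}\le(1+\rho)g_e^+-(1-\rho)g_e^-. \tag{5}$$

*Tolerance.* A floor has only negative terms. This gives $x_v=(1\pm\rho)\ell_e$, and hence $x_v\ge\nu/3$ and $x_\top\ge1-2\theta$. The caps give $x_v\le3$ and $x_{o_C}\le(1+O(\theta))(\beta_C+\nu)$.

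Consider a main edge and its side edge, and let $t=f_1/f_2$. Applying (5) to the side edge, and using $\theta\nu\le3\theta x_b$, gives $qt^{q+1}\le Y$ for some $Y=(1+O(\theta))x_b\ge\nu/4$. By (4),
$$(q+1)t^q\le(1+1/q)(q/Y)^{1/(q+1)}\,Y\le(1+\theta)Y. \tag{6}$$
Applying (5) to the main edge now gives
$$x_h-x_a\le(1+\rho)\big((q+1)t^q+\theta\nu\big)\le(1+O(\theta))x_b.$$
Both orderings of the summands are present, so $x$ is $O(\theta)$-tolerant.

*Every flow is at least $\xi$.* Suppose $f_e<\xi$. Then $g_e^+\le4$. For a main edge this follows from (6). For a cost edge it follows from $f_C\le1\le w_C$. For the other edges it is immediate. So (5) gives $g_e^-\le8$. But $g_e^-\ge\mu/f_e>10$, a contradiction.

*Cost.* The two barrier terms of an edge, multiplied by its flow, now have total magnitude at most $2\mu$. Each $T$ is homogeneous of degree one. Hence
$$\langle g,f\rangle\ge R+\sum_CJ_C(\sigma_C)-2\mu m,\qquad\|f\|_\ell\le(2q+1)|R|+2\mu m.$$
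Stationarity in the direction $-f$ says $\langle g,f\rangle\le\rho\|f\|_\ell$. With Lemma 6, this yields
$$\sum_CJ_C(\sigma_C)\le\tfrac\theta2|R|-R+4\mu m\le\frac E{1-\theta}+4\mu m.$$

Finally, (5) on a cost edge gives $x_{s_C}\le(1+\rho)(\sigma_C+\theta\nu)$. Since $x_{s_C}\ge\nu/3$, it follows that $x_{s_C}\le(1+O(\theta))\sigma_C$ and $\sigma_C\ge\nu/4$. By (4), $w_C\sigma_C^{p_C}\le(1+\theta)J_C(\sigma_C)$. Summing over $C$ proves the cost bound. ∎

**Theorem 3.** *Under Assumptions 1 and 2, a deterministic algorithm $\varepsilon$-tracks any stream of tightening updates in total time $M^{1+o(1)}\mathrm{poly}(K/\varepsilon)$. On request, it outputs an $\varepsilon$-optimal state within $\varepsilon$ of $\hat y$ in every coordinate, in additional time $M\,\mathrm{polylog}(M)$.*

*Proof.* Work in phases with a scale $F$, initially $1/U$, and let $\mu=\varepsilon F/M$. A phase starts with flow $\xi$ on every edge. New edges also receive flow $\xi$, and the data structure holds $f-\xi\mathbf 1$. At the start of a phase and after each update, descend to a $\rho$-stationary point by Lemma 2.

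*Running time.* Each edge adds $O(\mu)$ to $\Phi$ when it is created. Raising a weight or lowering an offset changes $O(1)$ blocks and does not increase $\Phi$. So the initial value of $\Phi$ plus all its increases in a phase is $O(\mu M)$.

Every edge has $|c_e|\ge\theta\nu$. Lemma 6 therefore gives
$$\Phi\ge-2E+\frac\theta2\Big(\sum T+\sum_CJ_C^*\Big)+\sum_e\Big(\frac{\theta^2\nu}4f_e+\frac{\mu\xi}{f_e}\Big)-O(\mu M\log M), \tag{7}$$
where we used $\theta^2\nu t/4-\mu\ln(t/\xi)\ge-O(\mu\log M)$ for all $t>0$. Since $E\le MU+1$, all of $f_e^{\pm1}$, $T$ and $J_C^*$ stay polynomially bounded. So do the lengths and their reciprocals, as Lemma 2 requires.

While $E\le2F$, inequality (7) bounds the total decrease of $\Phi$ in the phase by $O(\mu M\log M/\varepsilon)$. By Lemma 2, the phase then has at most
$$O\big(qM\log M/(\varepsilon\kappa^2\rho^2)\big)$$
steps. If this budget is exceeded, then $E>2F$, and we start a new phase with $F$ doubled. Tightening never lowers $E$. Thus $F\le\max(1/U,E)$ always, and there are $O(\log M)$ phases. This proves the time bound.

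*Accuracy.* Let $\hat x_v$ be the stored length of the first floor at $v$. Maintain $\hat y=\mathrm{dec}(\hat x)$ and $\hat H=\mathrm{cost}(\hat x)$, which takes constant time per reset.

Take $x$ from Lemma 7 and $X$ from Lemma 5. Then $\hat x_v=(1\pm O(\rho))x_v$, the vector $X$ is feasible, and $X_v=(1\pm\varepsilon)x_v$. Since $\mu M=\varepsilon F$,
$$\mathrm{cost}(X)\le(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon/U).$$
Lemma 1(ii) proves the tracking guarantee with $y=\mathrm{dec}(X)$.

*Producing a state.* On request, compute the greatest vector $X'$ that satisfies all triples together with the upper bounds $X'_v\le(1+2\varepsilon)\hat x_v$ and $X'_{o_C}\le\beta_C+2\nu$. The generalization of Dijkstra's algorithm by Knuth (1977) does this with $O(M\log M)$ operations. The vector $X$ satisfies the same constraints, so $X\le X'\le(1+O(\varepsilon))X$. Hence $X'$ is feasible, and $\mathrm{dec}(X')$ has the required properties. ∎

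## 7. Mixed Updates

The Orthogonal Vectors hypothesis concerns two families of $n$ subsets of $\{1,\dots,c\log n\}$. It states that for every $\delta>0$ there is a $c$ for which no $O(n^{2-\delta})$ time algorithm decides whether a member of the first family is disjoint from a member of the second. It follows from the Strong Exponential Time Hypothesis (Williams, 2005). The reduction below follows the pattern of Abboud & Vassilevska Williams (2014).

**Theorem 4.** *Under this hypothesis, for no $\delta>0$ can streams with both insertions and deletions be $\frac14$-tracked in total time $O(M^{2-\delta})$. This holds with $U=4$, unit weights, zero offsets and linear hinges.*

*Proof.* We may assume that all sets are nonempty. For each set $A$ of the first family, add the clause $\bigvee_{i\in A}y_i$. For each set $B$ of the second family in turn, add the clauses $\neg y_i$ for $i\notin B$, read $\hat H$, and delete these clauses again.

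If every $A$ meets $B$, the indicator vector of $B$ has energy zero, so $\hat H\le1/4$. If some $A$ is disjoint from $B$, then
$$H(y)\ge\Big(1-\sum_{i\in A}y_i\Big)_++\sum_{i\in A}y_i\ge1$$
for all $y$, so $\hat H\ge1/2$. The stream has size $M=O(n\log n)$. ∎

## 8. Related Work

Pujara et al. (2015) bound the regret of revising a limited number of variables in a model of fixed structure. Dickens et al. (2021) allow structural updates, and their formulation is the starting point of this paper. Both analyses rely on strong convexity. Adaptive inference (Sümer et al., 2011) gives fast exact updates for discrete models of small treewidth. General linear programming algorithms (Cohen et al., 2019) solve the case of linear hinges to high accuracy, but their bounds are at least quadratic for each solve.

Fast algorithms were known for special cases. Linear rules with at most two literals reduce to network flow. The $\ell_1$ interior point method of Chen et al. (2022) solves such problems in almost-linear time. It was adapted to insertions by van den Brand et al. (2023) and Chen et al. (2024), and to deletions by van den Brand et al. (2024). Our descent scheme, and the use of flows for insertions and vertex values for deletions, come from these papers. Positive clauses with linear priors form a covering problem, and Bhattacharya et al. (2023) treat packing and covering programs under monotone updates. Recent work on sums of two-variable terms also has applications to MAP inference (*Two-Sparse Finite-Sum Optimization*, 2026). None of these covers long clauses of mixed sign, such as transitivity.

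Several ingredients have precedents. Liu (2025) obtains vertex values from the absence of a good cycle, estimates them through extra barrier edges, and uses high powers in the potential. Lemma 7 uses all three ideas. Chen et al. (2025) approximate coupled flows in the static multicommodity setting. Our triples are the dual constraints of a hypergraph flow problem (Cambini et al., 1997), and Lemma 1 is a weighted form of the connection between unit resolution and linear programming (Blair et al., 1986). The function $\phi$ in Lemma 5 is the mixed-integer rounding function of Gomory (1960). The additions made here are the test direction of Lemma 4 and the tolerant formulation of Lemmas 5–7. They show that stationarity in a graph norm certifies small relative regret for arbitrary clauses.

## 9. Conclusions and Future Work

For logical hinge-loss models with polynomially bounded weights, a monotone stream can be tracked with relative error in almost the time needed to read the ground model. For tightening streams this holds when the evidence has subpolynomial resolution. Under the Orthogonal Vectors hypothesis, mixed streams admit no comparable bound.

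Three questions remain. First, can Assumption 2 be removed, as it is for relaxing updates? Second, under tightening updates, can single coordinates of the near-optimal state itself be read in subpolynomial time? Third, which arithmetic rules can be added without losing these bounds? Our results are asymptotic, and the subpolynomial factors in Theorem 1 are large. We have not implemented the algorithms.

## References

Abboud, A. and Vassilevska Williams, V. Popular conjectures imply strong lower bounds for dynamic problems. In *FOCS*, 2014.

Bach, S. H., Broecheler, M., Huang, B., and Getoor, L. Hinge-loss Markov random fields and probabilistic soft logic. *JMLR*, 18, 2017.

Bhattacharya, S., Kiss, P., and Saranurak, T. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. In *SODA*, 2023.

Blair, C. E., Jeroslow, R. G., and Lowe, J. K. Some results and experiments in programming techniques for propositional logic. *Computers & Operations Research*, 13(5), 1986.

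Cambini, R., Gallo, G., and Scutellà, M. G. Flows on hypergraphs. *Mathematical Programming*, 78, 1997.

Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., and Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

Chen, L., Kyng, R., Liu, Y. P., Meierhans, S., and Probst Gutenberg, M. Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, s-t shortest path, and minimum-cost flow. In *STOC*, 2024. arXiv:2311.18295.

Chen, L., Graur, A., and Sidford, A. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

Cohen, M. B., Lee, Y. T., and Song, Z. Solving linear programs in the current matrix multiplication time. In *STOC*, 2019.

Dickens, C., Pryor, C., Augustine, E., Miller, A., and Getoor, L. Context-aware online collective inference for templated graphical models. In *ICML*, 2021.

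Gomory, R. E. An algorithm for the mixed integer problem. Technical Report RM-2597, RAND Corporation, 1960.

Knuth, D. E. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1), 1977.

Liu, Y. P. Incremental shortest paths in almost linear time via a modified interior point method. arXiv:2506.19207, 2025.

Průša, D. and Werner, T. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM Journal on Optimization*, 29(3), 2019.

Pujara, J., London, B., and Getoor, L. Budgeted online collective inference. In *UAI*, 2015.

Sümer, Ö., Acar, U., Ihler, A., and Mettu, R. Adaptive exact inference in graphical models. *JMLR*, 12, 2011.

*Two-Sparse Finite-Sum Optimization*. arXiv:2612.06765, 2026.

van den Brand, J., Liu, Y. P., and Sidford, A. Dynamic maxflow via dynamic interior point methods. In *STOC*, 2023.

van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Meierhans, S., Probst Gutenberg, M., and Sachdeva, S. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. arXiv:2407.10830, 2024.

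Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
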